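# Tight Bounds on Maximizing Submodular Functions with Concave Regularizers Under Streaming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regularized submodular maximization under a partition matroid selects a limited number of elements from each of $\ell$ parts, so as to maximize a monotone submodular revenue minus a modular cost. This study asks whether constant bicriteria streaming guarantees survive when each part charges a concave function of the weight taken from it, as with a volume discount or a set-up fee. The algorithms considered make a constant number $p$ of passes and polynomially many value queries. They store a number of elements polynomial in the rank and in the logarithms of the stream length and value range. For every concave tariff and every revenue coefficient up to $10^{-3}$, the best cost coefficient is determined within a constant factor. Constant guarantees exist exactly when the tariff is within a constant factor of a linear function. With a set-up fee, the best weak approximation ratio is $\Theta((\ln\ln\ell/\ln\ell)^{1/(p+1)})$, although a constant ratio is available offline.

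**Key words:** submodular optimization; regularized model; streaming algorithms; concave costs; lower bounds

## 1 Introduction

Submodular functions describe revenues with diminishing returns, and regularized models subtract from such a revenue $f$ the cost $C$ of the chosen elements. The profit $f-C$ can be negative, so guarantees treat its two terms separately [1–4]. An algorithm is a bicriteria $(\rho_1,\rho_2)$-approximation if its feasible output $S$ satisfies

$$\mathbb E[f(S)-C(S)]\geqslant \rho_1 f(O)-\rho_2\,C(O) \tag{1}$$

where $O$ is an optimal solution. A $(\rho,1)$-approximation is called a weak $\rho$-approximation.

Gong, Meng, Yang, and Zhang [5] considered a stream divided into parts $E_1,\dots,E_\ell$, each with a quota. For a modular cost $c$, they stated a threshold-based $(1/3,2/3)$-approximation. In that model, the partition affects the constraint but not the cost. If the parts are suppliers or data sources, each may also charge for access or discount a large order. The cost then becomes

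$$C(S)=\sum_{i=1}^{\ell}\varphi\big(c(S\cap E_i)\big) \tag{2}$$

for a concave *tariff* $\varphi$. The modular case is $\varphi(x)=x$.

This study determines how far a constant guarantee extends in this direction. Let $\kappa(L)=\sup_{x>0}L\varphi(x)/\varphi(Lx)$ be the largest factor by which splitting an order into $L$ equal orders raises its price. Let $\Lambda_p(d)$ be the solution $\Lambda$ of $\Lambda=\kappa(d/\Lambda^p)$. For fixed $p$ and $\rho_1\leqslant10^{-3}$, the least cost coefficient of an efficient $p$-pass algorithm is shown to be

$$\rho_2=\Theta\left(\rho_1\,\Lambda_p\Big(1+\frac{\ln\ell}{\ln(1/\rho_1)}\Big)\right) \tag{3}$$

Efficiency refers to the limits on stored elements and queries given in Section 3. Three cases are listed below.

| Tariff, for $x>0$ | Least $\rho_2$ for a small constant $\rho_1$ | Best weak ratio |
|---|---|---|
| $x$ | $\Theta(1)$ | $\Theta(1)$ |
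| $\sqrt x$ | $\Theta((\ln\ell)^{1/(p+2)})$ | $\Theta((\ln\ln\ell/\ln\ell)^{1/(p+2)})$ |
| $1+x$ | $\Theta((\ln\ell)^{1/(p+1)})$ | $\Theta((\ln\ln\ell/\ln\ell)^{1/(p+1)})$ |

The loss is caused by the interleaving of the parts. If each part arrives contiguously, one pass gives a constant weak ratio for every tariff.

Section 2 reviews related work, and Section 3 fixes the model. Section 4 treats the offline and contiguous cases. Section 5 presents the streaming algorithm, and Section 6 proves the matching lower bound. Section 7 concludes the paper.

## 2 Related Work

**Regularized setting.** For modular costs, weak ratios arbitrarily close to $1-1/\mathrm e$ are known offline under cardinality and matroid constraints [1–3]. Overheads for opening a group were studied offline in budgeted form [6, 7], as were sums of concave functions of modular costs [8]. We know of no earlier streaming bounds for the cost in Eq. (2).

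**Streaming setting.** Without costs, the one-pass ratio under a cardinality constraint is $1/2$ [9, 10]. For matroids, the ratio $1/4$ [11] was improved to $0.3178$ [12]. Hajiaghayi, Mittal, and Monemizadeh [13] recently proved the latter optimal with $k\,\mathrm{polylog}\,n$ bits, even for partition matroids, where $k$ is the rank and $n$ is the stream length. The coefficient $1/3$ of Ref. [5], which states no bound on its buffer, is therefore unattainable in that space. Streaming algorithms for modular costs under a cardinality constraint appear in Refs. [14, 15]. All these thresholds are constants, whereas the loss proved here grows with $\ell$ for every fixed number of passes.

**Techniques.** Section 4 is a routine use of locally greedy selection with an approximate inner step [16]. Section 5 borrows geometric thresholds [9], scaled costs [14, 15], doubling [11], and marginal gains against a random set [12]. Its geometrically increasing probabilities follow online set cover [17]. Section 6 builds on the planted low-rank set of Refs. [18, 19] and on hiding an element among look-alikes [10, 20]. Revealing information one pass too late is a standard device, also used in Ref. [13]. An exponent $1/(p+1)$ occurs in multi-pass set cover as well [21].

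## 3 Preliminary

**(1) Utility**

The ground set $E$ has $n$ elements. The revenue $f$ is monotone and submodular, with $f(\varnothing)=0$, and is given by a value oracle. Write $f(X|S)=f(X\cup S)-f(S)$, and identify $e$ with $\{e\}$.

**(2) Regularizer**

Each element has a weight $c(e)>0$, and $c(X)=\sum_{e\in X}c(e)$. A *tariff* is a nondecreasing concave function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$ and $\varphi(x)>0$ for $x>0$. A jump at zero is allowed. The cost $C$ is given by Eq. (2), and the value range is $U=\max\{2,\ \max_ef(e)/\min_eC(e)\}$.

Because $\varphi(x)/x$ is nonincreasing, $\kappa$ is nondecreasing on $[1,\infty)$. Because $\varphi$ is nondecreasing, $\kappa(L)/L$ is nonincreasing. Thus $\kappa$ is continuous and $1\leqslant\kappa(L)\leqslant L$. For $d\geqslant1$, the equation $\Lambda=\kappa(d/\Lambda^p)$ therefore has a unique solution $\Lambda_p(d)\in[1,d^{1/p}]$. The same two monotonicity properties give

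$$\Lambda_p(d)\leqslant\Lambda_p(bd)\leqslant b\,\Lambda_p(d)\qquad(b\geqslant1) \tag{4}$$

**(3) Problem**

The parts have integer quotas $k_i\geqslant1$, and $k=\sum_ik_i$. A set $S$ is feasible if $|S\cap E_i|\leqslant k_i$ for all $i$. The task is to maximize $f(S)-C(S)$ over feasible sets. Write $O_i=O\cap E_i$. Throughout, $0<\rho_1\leqslant1$ and $\rho_1\leqslant\rho_2$. The last inequality is forced by a single element whose revenue barely exceeds its cost.

**(4) Streaming model**

The algorithm knows $\varphi$ and the quotas, may be randomized, and reads the stream $p$ times. An arriving element reveals its part and weight. Queries may involve only stored elements and the current element, and the output consists of stored elements. A discarded element is unavailable until it arrives again. The lower bound places no limit on other memory or on computation.

An algorithm is *efficient* if, for some constant $b$, it stores $O((k\log(nU))^b)$ elements and makes $O((nk\log U)^b)$ queries.

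## 4 Threshold Greedy

This section gives the offline benchmark and a subroutine needed later.

### 4.1 Algorithm description

For $w>0$ and $e\in E_i$, define

$$a(w)=\inf\{w/x:\ x>0,\ \varphi(x)\leqslant w\},\qquad \pi_w(e)=\max\{a(w)c(e),\ w/k_i\}.$$

Here $\inf\varnothing=\infty$, and $\pi_0(e)=\infty$ by convention. The *price* $\pi_w(e)$ is the share of $e$ in an order of cost $w$. Prices extend additively to sets.

A *scale* is an integer power of two. Let $W(e)$ be the set of scales in $[C(e),kf(e)]$. Only $O(\log(kU))$ scales belong to $\bigcup_eW(e)$.

> **Algorithm 1  Fill**
>
> **Input:** Sequence $X\subseteq E_i$, scale $w$, and scores $\hat G(\cdot|\cdot)$
>
> 1. Set $Q\leftarrow\varnothing$ and $v(Q)\leftarrow0$.
> 2. For each $e\in X$: if $\hat G(e|Q)\geqslant4\pi_w(e)$, add $e$ to $Q$ and add this score to $v(Q)$. As soon as $v(Q)\geqslant4w$, stop and return $Q$.
> 3. If the scan ends without returning, report failure.

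The *threshold greedy* starts with $S=\varnothing$ and treats the parts in turn. For part $i$ and every scale $w$, it runs Fill on $\{e\in E_i:w\in W(e)\}$ with scores $f(e|S\cup Q)$. It then adds to $S$ the returned set of largest score, if there is one.

### 4.2 Analysis

Call a set $Q\subseteq E_i$ with total score $v(Q)$ *good* if $|Q|\leqslant k_i$ and $C(Q)\leqslant v(Q)/4$.

**Lemma 1** The following hold for every $w>0$.

(a) The function $a$ is nonincreasing, and $a(\kappa(L)w/L)\leqslant\kappa(L)a(w)$ for $L\geqslant1$.

(b) For $y>0$, $\varphi(y)\leqslant\max\{w,a(w)y\}$.

(c) If $X\subseteq E_i$ is nonempty and feasible with $C(X)\leqslant w$, then $a(w)c(X)\leqslant w$ and $\pi_w(X)\leqslant2w$.

(d) If elements $e\in E_i$ with scores at least $4\pi_w(e)$ are collected until their total score first reaches $4w$, then the collected set is good.

(e) Suppose $\hat G(e|Q)\leqslant G(e|Q)\leqslant\eta\hat G(e|Q)$ for a monotone submodular $G$ with $G(\varnothing)=0$. If Fill fails, then $G(X')\leqslant4\eta(w+\pi_w(X'))$ for all $X'\subseteq X$.

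**Proof** (a) If $\varphi(x)\leqslant w$, then $\varphi(bx)\leqslant bw$ for $b\geqslant1$, and $\varphi(x/L)\leqslant\kappa(L)w/L$. Both claims follow from the definition of $a$.

(b) Suppose $\varphi(y)>w$. Every $x>0$ with $\varphi(x)\leqslant w$ is smaller than $y$, so $\varphi(y)/y\leqslant\varphi(x)/x\leqslant w/x$.

(c) Take $x=c(X)$ in the definition of $a(w)$, and use $|X|\leqslant k_i$.

(d) Each score is at least $4w/k_i$, so $|Q|\leqslant k_i$. By (b), $C(Q)\leqslant\max\{w,\pi_w(Q)\}\leqslant v(Q)/4$.

(e) The final set satisfies $G(Q)\leqslant4\eta w$, and $G(e|Q)\leqslant4\eta\pi_w(e)$ for each $e\in X\setminus Q$. ■

**Theorem 1** For every tariff, the threshold greedy is a weak $1/24$-approximation. If each part arrives contiguously, it runs in one pass and stores $O(k\log(kU))$ elements.

**Proof** Let $v_i$ be the score of the set chosen in part $i$, or zero if none is chosen. Then $f(S)=\sum_iv_i$ and $C(S)\leqslant f(S)/4$.

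For nonempty $O_i$, take the least scale $w$ with $w\geqslant C(O_i)$ and $w>v_i/4$. The run at this scale failed. Any $e\in O_i$ omitted from that run has $f(e)<w/k\leqslant\pi_w(e)$. Lemma 1(c) and (e) give

$$f(O_i|S)\leqslant4w+4\pi_w(O_i)\leqslant12w\leqslant24C(O_i)+6v_i.$$

Hence $f(O)\leqslant7f(S)+24C(O)$, and $f(S)-C(S)\geqslant7f(S)/24\geqslant f(O)/24-C(O)$. For a contiguous part, all scales can be run in parallel. ■

## 5 Streaming Algorithm

When parts interleave, a half-filled order may lose its value to orders from other parts before it becomes profitable. The algorithm below therefore lets unfinished orders influence the other parts, but only with a small probability. Each finished order pays for a higher probability on the next one.

### 5.1 Algorithm description

Let $\ell\geqslant2$ and $D\geqslant2$. Set

$$d=\lceil\log_D\ell\rceil,\qquad\Lambda=\Lambda_p(d),\qquad L=d/\Lambda^p,\qquad V_w=\Lambda w/L.$$

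Since $\kappa(L)=\Lambda\leqslant L$, Lemma 1(a) gives

$$V_w\leqslant w,\qquad a(V_w)\leqslant\Lambda a(w),\qquad\pi_{V_w}(e)\leqslant\Lambda\pi_w(e) \tag{5}$$

**Lots.** A *lot* $Q$ is a subset of one part with a fixed probability $z(Q)$. Each element receives a score on insertion, and $v(Q)$ is the sum of these scores. Lots may overlap, and they never shrink or disappear. Let each lot be *present* independently with its probability, and let $R$ be the union of the present lots. Define

$$G(X)=\mathbb E f(X|R)+\frac1k\sum_{e\in X}f(e).$$

This function is monotone and submodular. Its values and marginal gains never increase as the algorithm proceeds. For $e\notin X$, the algorithm uses estimates satisfying

$$\hat G(e|X)\leqslant G(e|X)\leqslant2\hat G(e|X) \tag{6}$$

The second term of $G$ allows these estimates to be obtained by sampling.

**Levels.** Part $i$ has a *level* $u_i$, initially zero, and a *running lot* $J_i$ of probability one, initially empty. To *promote* a probability-one lot $Q\subseteq E_i$ means to mark it complete, set $u_i\leftarrow v(Q)/2$, and start a new empty running lot.

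**Trials.** A pair $(i,w)$ of a part and a scale is *active* while $V_w>u_i$. It has initially empty buffers $T^1_{i,w},\dots,T^p_{i,w}$, one per pass. During the first pass, it fills *trial lots* numbered $0,1,\dots,d$ in turn. Their probabilities are $z_0=0$ and $z_j=D^{j-d}$ for $j\geqslant1$. A pair is stored only once it receives an element.

> **Algorithm 2  Threshold algorithm with trial lots**
>
> For each pass $q=1,\dots,p$ and each arriving $e\in E_i$:
>
> 1. If $\hat G(e|\varnothing)\geqslant4\max\{u_i,C(e)\}$, make $\{e\}$ a probability-one lot with this score and promote it.
> 2. For each $w\in W(e)$, if $(i,w)$ is active and $\hat G(e|T^q_{i,w})\geqslant2\cdot4^q\Lambda\pi_w(e)$, do the following.
>    - If $q=1$, add $e$ to the current trial lot $Q$ with score $\max\{\hat G(e|Q),\hat G(e|T^1_{i,w})\}$, reusing the estimate just tested. If now $v(Q)\geqslant4V_w$, mark $Q$ complete; then promote it if its number is $d$, and otherwise start the next trial lot.
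>    - Add $e$ to $T^q_{i,w}$.
>    - If $(i,w)$ is still active, run Fill on $T^q_{i,w}$ at scale $w$ with scores $\hat G$. If a set is returned, make it a probability-one lot and promote it.
> 3. If $e\notin J_i$ and $\hat G(e|J_i)\geqslant4\pi_{u_i}(e)$, add $e$ to $J_i$ with this score, and promote $J_i$ if now $v(J_i)\geqslant4u_i$.

The most profitable singleton seen so far is also stored.

> **Algorithm 3  Post processing**
>
> 1. Sample the present lots with fresh randomness.
> 2. In each part, select a present complete lot of largest score, if one exists, breaking ties in a fixed order. Let $S'$ be the union of the selected lots.
> 3. Return the most profitable set among $S'$, $\varnothing$, the stored singleton, and all complete lots.

### 5.2 Analysis

Lemmas 2–5 concern a fixed run of Algorithm 2 in which every estimate satisfies Formula (6). Their expectations are over the presence of the lots.

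Every complete lot is good. This is immediate in Step 1, and it follows from Lemma 1(d) and Formula (5) in the other steps. Every promoted lot has positive score at least $4u_i$, so each promotion at least doubles the level. A promotion in Step 2 makes its pair inactive, and inactive pairs remain inactive.

**Lemma 2** Fix $(i,w)$ and write $T^q=T^q_{i,w}$.

(a) Every trial lot has score below $12V_w$.

(b) Suppose the pair is active after some arrival in pass $q$ has been processed. Let $X\subseteq E_i$ consist of elements $e$ with $C(e)\leqslant w$ that have already arrived in this pass. Then
$$G(X)\leqslant8w+8\pi_w(T^q)+4^{q+1}\Lambda\pi_w(X).$$

(c) At all times, $\pi_w(T^q)\leqslant3\Lambda^{p+1-q}w$.

**Proof** (a) After Step 1, $G(e)<8\max\{u_i,C(e)\}$, whether or not $e$ was promoted. If $e$ then enters a trial lot with score $\sigma$, activity and Formula (5) give

$$8\pi_{V_w}(e)\leqslant\sigma<8\max\{V_w,C(e)\}.$$

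If $C(e)>V_w$, Lemma 1(b) gives $C(e)\leqslant\pi_{V_w}(e)$, a contradiction. Thus $\sigma<8V_w$. The lot had score below $4V_w$ before this insertion.

(b) If $T^q$ is nonempty, Fill was run after its last change and failed. Hence $G(T^q)\leqslant8w+8\pi_w(T^q)$. Each $e\in X\setminus T^q$ falls into one of two cases.

- Case of $w\in W(e)$. The element failed the test in Step 2, so $G(e|T^q)\leqslant4^{q+1}\Lambda\pi_w(e)$.
- Case of $w>kf(e)$. Then $G(e)\leqslant2f(e)\leqslant2\pi_w(e)$.

Submodularity gives the claim.

(c) The buffer $T^1$ is the union of at most $d+1$ trial lots, whose elements have scores at least $8\Lambda\pi_w(e)$. By (a),

$$\pi_w(T^1)\leqslant\frac{12(d+1)V_w}{8\Lambda}\leqslant\frac{3dw}{L}=3\Lambda^pw.$$

If $T^{q+1}$ is nonempty, the pair was active at the end of pass $q$. Evaluate $G$ at that moment. Marginal gains only decrease afterwards, so the test in Step 2 implies $G(T^{q+1})\geqslant2\cdot4^{q+1}\Lambda\pi_w(T^{q+1})$. Applying (b) with $X=T^{q+1}$ yields

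$$\pi_w(T^{q+1})\leqslant\frac{w+\pi_w(T^q)}{2\Lambda}.$$

Induction completes the proof. ■

From now on, $R$ and $u_i$ refer to the end of the run unless stated otherwise.

**Lemma 3** For every part, $\mathbb Ef(O_i|R)\leqslant4^{p+3}\Lambda C(O_i)+8u_i$.

**Proof** Assume $O_i\neq\varnothing$, and take the scale with $C(O_i)\leqslant w<2C(O_i)$. Call $o\in O_i$ *early* if $(i,w)$ is still active after $o$ is processed in pass $p$. By Lemmas 1(c) and 2, the set $X$ of early elements satisfies

$$G(X)\leqslant8w+24\Lambda w+2\cdot4^{p+1}\Lambda w\leqslant4^{p+2}\Lambda w.$$

Consider any other $o\in O_i$. If it belongs to some running lot, then $f(o|R)=0$. Otherwise it was rejected in Step 3 of pass $p$ at a level $u$ with $V_w\leqslant u\leqslant u_i$. The running lot is always present, so Lemma 1(a) and Formula (5) give

$$\mathbb Ef(o|R)\leqslant8\pi_u(o)\leqslant8\Lambda a(w)c(o)+8u_i/k_i.$$

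These terms sum to at most $8\Lambda w+8u_i$. Adding the two bounds and using $w<2C(O_i)$ proves the lemma. ■

Let $Y_i$ be the expected score selected in part $i$ by Algorithm 3, and let $Y=\sum_iY_i$. The last promoted lot is always present, so $Y_i\geqslant2u_i$. Let $Z\geqslant0$ be the largest profit among $\varnothing$, the singletons, and the complete lots.

**Lemma 4** $\mathbb E[f(S')-C(S')]\geqslant Y/2-Z$. Moreover, every complete lot has score at most $4Z$.

**Proof** Each element of a feasible set $X$ satisfies $f(e)\leqslant Z+C(X)$. Thus

$$\frac1k\sum_{e\in X}f(e)\leqslant Z+C(X) \tag{7}$$

Order the elements of $S'$ by their insertion into the selected lots. Let $e$ belong to a lot $Q$ of part $i$, and let $Q_{<e}$ be the elements inserted into $Q$ before it. Let $R'$ be the union of the present lots of the other parts, as those lots stood when $e$ was inserted. If $Q$ is selected, all predecessors of $e$ in $S'$ lie in $Q_{<e}\cup R'$.

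The selection of $Q$ depends only on the lots of part $i$, so it is independent of $R'$. By Formula (6) and submodularity, $\mathbb Ef(e|Q_{<e}\cup R')$ is at least the score of $e$ minus $f(e)/k$. Summing and applying Formula (7) gives

$$\mathbb Ef(S')\geqslant Y-Z-\mathbb EC(S').$$

Complete lots are good, so $\mathbb EC(S')\leqslant Y/4$, and the first claim follows. For a single complete lot, the same calculation gives $Z\geqslant f(Q)-C(Q)\geqslant v(Q)/2-Z$. ■

**Lemma 5** $\mathbb Ef(R)\leqslant30DY+96DZ$.

**Proof** Inserting $e$ into $Q$ raises the current value of $\mathbb Ef(R)$ by $z(Q)\,\mathbb Ef(e|R\cup Q)$. Formula (6) therefore gives $\mathbb Ef(R)\leqslant2\sum_Qz(Q)v(Q)$.

Levels at least double, so the promoted lots of part $i$ have total score at most $4u_i$. Each level $u$ leaves at most one unpromoted running lot, of score at most $4u$. Promoted and running lots thus contribute at most $12\sum_iu_i\leqslant6Y$ to $\sum_Qz(Q)v(Q)$.

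The trial lots of a pair $(i,w)$ contribute nothing if none of them is complete. Otherwise, let $j$ be the number of the last complete one. By Lemma 2(a), they contribute at most $24D^{j+1-d}V_w$.

- Case of $j=0$. The contribution is at most $24DV_w/\ell$, and Lemma 4 gives $V_w\leqslant Z$. The values $V_w$ form a geometric progression of ratio two. All these pairs together contribute at most $48DZ$.
- Case of $j\geqslant1$. The contribution is at most $24Dz_jV_w$. In part $i$, consider the last complete trial lots of all such pairs. Among those present, the one of largest scale has score at least $4V_w$, which is at least twice the sum of their values $V_w$. Taking expectations gives $\sum z_jV_w\leqslant Y_i/2$. All these pairs together contribute at most $12DY$.

Since $D\geqslant2$, the total is at most $15DY+48DZ$. ■

**Theorem 2** Fix $p$. For every tariff, $\ell\geqslant2$, and $D\geqslant2$, there is an efficient $p$-pass algorithm that stores $O(k\log\ell\,\log(kU))$ elements and returns a feasible set $S$ with

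$$\mathbb E[f(S)-C(S)]\geqslant\frac{f(O)-4^{p+3}\Lambda_p(\lceil\log_D\ell\rceil)\,C(O)}{500D}.$$

**Proof** First consider a run satisfying Formula (6), and let $\Pi$ be the expected profit of Algorithm 3. Then $Z\leqslant\Pi$, and Lemma 4 gives $Y\leqslant4\Pi$. By Lemmas 3 and 5,

$$
\begin{aligned}
f(O)&\leqslant\mathbb Ef(R)+\sum_i\mathbb Ef(O_i|R)\\
&\leqslant32DY+96DZ+4^{p+3}\Lambda C(O)\\
&\leqslant224D\,\Pi+4^{p+3}\Lambda C(O).
\end{aligned}
$$

Every price at scale $w$ in part $i$ is at least $w/k_i$. By Lemma 2(c), each buffer has at most $3\Lambda^pk_i\leqslant3dk_i$ elements, and the trial lots lie inside the buffers. Positive levels lie between $2\min_eC(e)$ and $k\max_ef(e)$. Hence part $i$ has $O(\log(kU))$ other lots, each of size at most $k_i$. This proves the storage bound.

Finally, $G(e|X)$ is the mean of $f(e|R\cup X)+f(e)/k$, a variable in $[f(e)/k,2f(e)]$. For the $t$-th estimate, take $3/4$ of the average of $O(k\log(t+1))$ fresh samples. By the Chernoff bound, Formula (6) fails with probability at most $1/(4t^2)$. All estimates are therefore valid with probability at least $1/2$.

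If the storage bound is about to be exceeded, the algorithm returns $\varnothing$. It then makes polynomially many queries in every run, and its output is always feasible with nonnegative profit. Since $2\cdot224\leqslant500$, the guarantee follows. ■

## 6 Lower Bound

In the hard instance, the stream has $d$ phases. A few parts contain one useful element in every phase, and buying all $d$ of them earns the discount. A useful element can be recognized only after learning which parts survive its phase. That information arrives with the next phase, when the element has already been discarded. Nesting this arrangement $p$ times defeats $p$ passes.

### 6.1 Instance description

Given $\varphi$, $p$, $\ell$, $\rho_1$, and a storage limit $m\geqslant1$, set

$$D=\lceil8p/\rho_1\rceil,\qquad d=\left\lfloor\frac{\ln\ell}{4p\ln D}\right\rfloor,\qquad t=\lfloor\ell^{3/4}\rfloor,\qquad N=\ell m \tag{8}$$

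Assume $d\geqslant1$, and put $\Lambda=\Lambda_p(d)$ and $L=d/\Lambda^p$. Since $\kappa(L)=\Lambda$, some $x>0$ satisfies $L\varphi(x/L)\geqslant\Lambda\varphi(x)/2$. Every element has weight $x/d$, and every quota is $d$.

**Stream.** Part $i$ consists of disjoint *bundles* $B_{i,1},\dots,B_{i,d}$, each with $N^p$ elements. Phase $s$ presents $B_{1,s},\dots,B_{\ell,s}$ in a fixed order. Each pass presents phases $1,\dots,d$.

**Random choices.** Let $A_0=\{1,\dots,tD^{pd}\}$, which has at most $\ell$ members. For $j=1,\dots,pd$, let $A_j$ be a uniformly random subset of $A_{j-1}$ of size $|A_{j-1}|/D$. Put $A_j=A_{pd}$ for $j>pd$. Independently for every bundle, choose a uniformly random chain

$$B_{i,s}=B^0_{i,s}\supseteq B^1_{i,s}\supseteq\dots\supseteq B^p_{i,s},\qquad|B^q_{i,s}|=N^{p-q}.$$

The *depth* $\delta(e)$ of $e\in B_{i,s}$ is the largest $q\in\{0,\dots,p\}$ such that $e\in B^q_{i,s}$ and $i\in A_{qd+s-1}$. It is $-1$ if there is no such $q$. Let $\lambda(i,s)$ be the number of $q\in\{1,\dots,p\}$ with $i\in A_{(q-1)d+s}$.

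**Revenue.** For $0\leqslant q,r\leqslant p$, define

$$\omega_q(e)=\Lambda^{-\max\{q-\delta(e),\,0\}},\qquad b^q_{i,s}(S)=\min\Big\{\Lambda^{p-q},\sum_{e\in S\cap B_{i,s}}\omega_q(e)\Big\},$$

$$H^r_s(S)=\frac{2rt}{D}+\sum_{i\in A_0}b_{i,s}^{\min\{r,\lambda(i,s)\}}(S).$$

With $\nu=\Lambda\varphi(x)/(3d)$, the revenue is

$$f(S)=\nu\sum_{s=1}^d\min\{t,H^0_s(S),\dots,H^p_s(S)\} \tag{9}$$

Its values are at most $F=\nu dt$.

### 6.2 Analysis

**Lemma 6** The function $f$ is monotone and submodular, and $f(\varnothing)=0$.

**Proof** Each $b^q_{i,s}$ is monotone and submodular. For $e\in B_{i,s}\setminus S$, its marginal gain is

$$\min\big\{\omega_q(e),\ \max\{0,\ \Lambda^{p-q}-\omega_q(S\cap B_{i,s})\}\big\}.$$

This is nonincreasing in $q$, because $\omega_q/\Lambda\leqslant\omega_{q+1}\leqslant\omega_q$. Fix $s$, omit it from the notation, and put $H^{p+1}=t$. Then $H^r-H^{r'}$ is monotone whenever $r\leqslant r'$.

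The rest is the standard argument for a minimum of submodular functions with monotone differences. Let $h=\min_rH^r$, and let the minima at $S$ and $S'$ be attained at $r\leqslant r'$, respectively. Then

$$
\begin{aligned}
h(S\cap S')+h(S\cup S')&\leqslant H^r(S\cap S')+H^{r'}(S\cup S')\\
&\leqslant(H^r-H^{r'})(S\cap S')+H^{r'}(S)+H^{r'}(S')\\
&\leqslant H^r(S)+H^{r'}(S')=h(S)+h(S').
\end{aligned}
$$

Monotonicity is immediate, and $H^0(\varnothing)=0$. ■

**Lemma 7** The set $O^*$ of elements of depth $p$ is feasible, with $f(O^*)=F$ and $C(O^*)=3F/\Lambda$. Every feasible set disjoint from $O^*$ has profit at most $\rho_1F/4$. Moreover, $U=2$.

**Proof** The set $O^*$ has one element in each bundle of each of the $t$ parts in $A_{pd}$. On such a bundle, $b^q_{i,s}(O^*)=1$ for all $q$. Hence $f(O^*)=F$ and $C(O^*)=t\varphi(x)=3F/\Lambda$.

For $0\leqslant y\leqslant d$, concavity and the choice of $x$ give

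$$\varphi(yx/d)\geqslant\frac yd\varphi(x)=\frac{3\nu y}{\Lambda},\qquad
\varphi(yx/d)\geqslant\min\Big\{1,\frac y{\Lambda^p}\Big\}\varphi(x/L)\geqslant\frac{3\nu}2\min\{\Lambda^p,y\}.$$

Combining these with coefficients $1/3$ and $2/3$ yields

$$\nu\big(\min\{\Lambda^p,y\}+y/\Lambda\big)\leqslant\varphi(yx/d) \tag{10}$$

In particular, $f(e)\leqslant\nu\leqslant\varphi(x/d)$, so $U=2$.

Now let $S$ be feasible and disjoint from $O^*$. Fix $i\in A_0$, and let $y=|S\cap E_i|$. Consider a phase $s$, and write $\lambda=\lambda(i,s)$.

- Case of $\delta(e)<\lambda$ for all $e\in S\cap B_{i,s}$. Then $b^\lambda_{i,s}(S)\leqslant|S\cap B_{i,s}|/\Lambda$.
- Case of $\delta(e)\geqslant\lambda$ for some $e\in S\cap B_{i,s}$. Then $\lambda<p$, and $i\in A_{\lambda d+s-1}\setminus A_{\lambda d+s}$. The index at which $i$ leaves the chain determines $s$, so at most one phase is of this kind. For that phase, $b^\lambda_{i,s}(S)\leqslant\min\{\Lambda^p,y\}$.

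Formula (10) gives $\nu\sum_sb^{\lambda(i,s)}_{i,s}(S)\leqslant C(S\cap E_i)$. Therefore

$$f(S)\leqslant\nu\sum_sH^p_s(S)\leqslant\frac{2pF}{D}+C(S)\leqslant\frac{\rho_1F}4+C(S).\qquad■$$

**Lemma 8** There is an absolute constant $\ell_0$ such that the following holds for $\ell\geqslant\ell_0$. If a $p$-pass algorithm stores at most $m$ elements and makes at most $\exp(\ell^{1/3})$ queries, then its output meets $O^*$ with probability at most $\rho_1/8$.

**Proof** Call phase $s$ of pass $q$ *stage* $j=(q-1)d+s$. The last stage includes post processing. Let $\mathcal F_j$ consist of the algorithm's random bits, the sets $A_0,\dots,A_{j-1}$, and all sets $B^{q'}_{i,s'}$ with $q'd+s'\leqslant j$.

*A simulated oracle.* In stage $j$, let $r=r(j,s')$ be the number of earlier stages that presented phase $s'$. Then $rd+s'\geqslant j$, with equality exactly when $s'=s$. Answer each query by Eq. (9), with two changes for every phase $s'$:

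- omit the functions $H^{r'}_{s'}$ with $r'>r$;
- cap the depths at $r$ if $s'=s$, and at $r-1$ otherwise.

Whether $e\in B_{i,s'}$ has depth at least $q'$ depends only on $B^{q'}_{i,s'}$ and $A_{q'd+s'-1}$. Thus the capped depths are determined by $\mathcal F_j$. So are the numbers $\min\{r,\lambda(i,s')\}$. Run the algorithm with these answers, stopping it if it would exceed a resource limit. This simulated run is determined by $\mathcal F_j$ up to the end of stage $j$.

*Bad events.* Two kinds of events are defined on the simulated run.

The first kind occurs if an element of $\bigcup_iB^q_{i,s}$ is stored at the end of stage $j=(q-1)d+s$. Given $\mathcal F_j$, the set $B^q_{i,s}$ is a uniformly random $1/N$ fraction of $B^{q-1}_{i,s}$. The event therefore has probability at most $m/N=1/\ell$.

For the second kind, fix a query $S$ in stage $j$ and a phase $s'$. For $i\in A_0$, let $\beta_i$ be the simulated value of $b^{\min\{r,\lambda(i,s')\}}_{i,s'}(S)$. Note that $0\leqslant\beta_i\leqslant\Lambda^p\leqslant d$. The event is

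$$\frac{2t}D+\sum_{i\in A_0\setminus A_j}\beta_i<\min\Big\{t,\sum_{i\in A_0}\beta_i\Big\} \tag{11}$$

Scale $\beta$ down to a vector $\beta'$ whose sum equals the right-hand side. Formula (11) implies $\sum_{i\in A_j}\beta'_i>2t/D$. Given $\mathcal F_j$, the vector $\beta'$ is fixed, and this sum has mean at most $t/D$. The Chernoff bound, which also holds for sampling without replacement [22], bounds the probability by $\exp(-t/(3Dd))$.

By Eq. (8), $D\leqslant\ell^{1/4}$ and $pd\leqslant(\ln\ell)/8$. For large $\ell$, the total probability of a bad event is at most

$$\frac{pd}{\ell}+d\exp\Big(\ell^{1/3}-\frac{\sqrt\ell}{\ln\ell}\Big)\leqslant\ell^{-1/4}\leqslant\frac1D\leqslant\frac{\rho_1}8.$$

*Correctness of the answers.* Suppose no bad event occurs, and consider a query $S$ in stage $j$. For $s'=s$, capping depths at $r$ does not change $b^0,\dots,b^r$. For $s'\neq s$, every element of $S$ from phase $s'$ was stored at the end of the latest presentation of that phase. It lies outside $\bigcup_iB^r_{i,s'}$, so its depth is at most $r-1$. If $r=0$, there are no such elements. Hence the caps have no effect.

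Next let $r<r'\leqslant p$. A part $i\in A_0\setminus A_j$ is outside $A_{rd+s'}$, so $\lambda(i,s')\leqslant r$. Its term in $H^{r'}_{s'}(S)$ is therefore $\beta_i$. Since Formula (11) fails,

$$H^{r'}_{s'}(S)\geqslant\frac{2rt}D+\frac{2t}D+\sum_{i\in A_0\setminus A_j}\beta_i\geqslant\min\{t,H^r_{s'}(S)\}.$$

The omitted functions do not change the minimum either. All simulated answers are thus correct, and the real run equals the simulated run. Any output element from phase $s$ was stored at the end of stage $(p-1)d+s$. It therefore lies outside $\bigcup_iB^p_{i,s}$, and hence outside $O^*$. ■

**Theorem 3** Let $\varphi$ be a tariff, $p,m\geqslant1$, $\ell\geqslant\ell_0$, and $0<\rho_1\leqslant1$. Suppose the number $d$ in Eq. (8) is at least one. Consider instances with $\ell$ parts, all quotas $d$, equal weights, $U=2$, and $n=\ell d(\ell m)^p$. If a $p$-pass $(\rho_1,\rho_2)$-approximation on these instances stores at most $m$ elements and makes at most $\exp(\ell^{1/3})$ queries, then

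$$\rho_2\geqslant\rho_1\Lambda_p(d)/6.$$

**Proof** Every profit is at most $F$. By Lemmas 7 and 8, the expected profit on the random instance is at most $\rho_1F/4+\rho_1F/8\leqslant\rho_1F/2$.

On each instance, the optimum $O$ has at least the profit of $O^*$ and at most its revenue. Since $\rho_2\geqslant\rho_1$,

$$
\begin{aligned}
\rho_1f(O)-\rho_2C(O)&=\rho_2\big(f(O)-C(O)\big)-(\rho_2-\rho_1)f(O)\\
&\geqslant\rho_1f(O^*)-\rho_2C(O^*)=F(\rho_1-3\rho_2/\Lambda).
\end{aligned}
$$

Hence $\rho_1-3\rho_2/\Lambda\leqslant\rho_1/2$. ■

Theorems 2 and 3 combine into the main result.

**Theorem 4** Fix a tariff and a number $p$ of passes. Let $\rho_1=\rho_1(\ell)\leqslant10^{-3}$ and $d^*=1+\ln\ell/\ln(1/\rho_1)$. An efficient $p$-pass $(\rho_1,\rho_2)$-approximation exists with $\rho_2=O(\rho_1\Lambda_p(d^*))$. Conversely, every efficient $p$-pass $(\rho_1,\rho_2)$-approximation has $\rho_2=\Omega(\rho_1\Lambda_p(d^*))$ for all sufficiently large $\ell$. The implied constants depend only on $p$.

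**Proof** Apply Theorem 2 with $D=1/(500\rho_1)\geqslant2$. Then $1/\rho_1\leqslant D^{10}$, so $\lceil\log_D\ell\rceil\leqslant10d^*$. Formula (4) gives the first claim.

For the converse, let $b$ be an integer exponent witnessing efficiency, and take $m=\ell^{2b}$. The instances of Theorem 3 have $k\leqslant\ell\ln\ell$ and $n=\ell^{O(bp)}$. For large $\ell$, the algorithm meets both resource limits of that theorem. The number $d$ in Eq. (8) satisfies $d^*=O(d+1)$. If $d\geqslant1$, apply Theorem 3 and Formula (4). If $d=0$, then $\Lambda_p(d^*)=O(1)$, and $\rho_2\geqslant\rho_1$ suffices. ■

**Corollary 1** The following hold for efficient algorithms.

(a) For fixed $p$, a guarantee with constants $\rho_1>0$ and $\rho_2<\infty$ exists if and only if $\varphi(x)/x$ lies between two positive constants for all $x>0$.

(b) Let $\varphi(x)=x^\theta$ with $0<\theta<1$. Alternatively, let $\varphi(x)=\alpha+\alpha'x$ for $x>0$, where $\alpha>0$ and $\alpha'\geqslant0$, and put $\theta=0$. For fixed $p$, the best weak ratio is

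$$\Theta\left(\Big(\frac{\ln\ln\ell}{\ln\ell}\Big)^{\gamma}\right),\qquad\gamma=\frac{1-\theta}{1+p(1-\theta)}.$$

(c) For the tariffs in (b), constant coefficients require $\Omega(\ln\ln\ell)$ passes.

**Proof** (a) By its defining equation, $\Lambda_p$ is bounded exactly when $\kappa$ is bounded. This is equivalent to the stated condition. Lowering $\rho_1$ preserves a guarantee, so Theorem 4 applies.

(b) Here $\kappa(L)=L^{1-\theta}$, so $\Lambda_p(d)=d^\gamma$. For any fixed $K>0$, the choice $\rho_1=K(\ln\ln\ell/\ln\ell)^\gamma$ gives $d^*=(1+o(1))\ln\ell/(\gamma\ln\ln\ell)$. By Theorem 4, the coefficient $\rho_2=1$ is attainable for small $K$ and unattainable for large $K$.

(c) Suppose $p\leqslant\ln\ln\ell$. The choice $m=\ell^{2b}$ still meets the resource limits of Theorem 3, and $d\geqslant\sqrt{\ln\ell}$ for large $\ell$. Thus $(\ln\ell)^{\gamma/2}\leqslant6\rho_2/\rho_1$, which forces $p=\Omega(\ln\ln\ell)$. ■

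## 7 Conclusion

For efficient algorithms with a constant number of passes, constant bicriteria guarantees under a partition matroid extend only to tariffs that are linear up to a constant factor. For every tariff and every $\rho_1\leqslant10^{-3}$, Eq. (3) gives the optimal trade-off within a constant factor. The constants were not optimized, and no numerical improvement is claimed for modular costs. The lower bound counts stored elements and limits the number of queries. Whether it persists with unlimited queries, and whether a deterministic algorithm can match Theorem 2, remain open.
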